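# Finite Forcibility Is Fragile: Two Questions of Lovász and Szegedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some graph limits are determined by finitely many subgraph densities. Lovász and Szegedy asked whether this property, finite forcibility, passes to tensor products, and whether it survives when competitors may take values outside $[0,1]$. We prove that the answer to both questions is no. One finitely forcible graphon has a bipartite double cover that is not finitely forcible. Another stops being finitely forcible when multiplied by any constant in $(0,1)$. The property also passes in neither direction between a graphon and its operator square. All these examples rest on one principle: a finite checklist cannot pin down a generic point of an infinite-dimensional family.

## 1 Introduction

A large dense graph is described by its subgraph densities, and sometimes a few of them determine the rest. Edge density $1/2$ and four-cycle density $1/16$, for example, make a graph quasirandom (Chung et al., 1989). Graphons determined by finitely many densities are called *finitely forcible*. They are exactly the unique minimizers of linear combinations of densities (Král' et al., 2020, Proposition 3).

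Lovász and Szegedy (2011) began their systematic study and left two basic questions open. The first concerns the definition, which can compare a graphon either with other graphons or with all bounded kernels. *Do the two definitions agree?* The second concerns the operation that multiplies densities. *Is the tensor product of two finitely forcible graphons finitely forcible?* These are their Questions 4 and 5. Both answers are positive for step graphons, and to our knowledge the general cases have remained open.

Our approach comes from algorithmic fairness. The Pokémon theorem of Matsui Smola and Smola (2026) says that finitely many linear criteria leave a direction in which two distributions can differ unnoticed, while the mean embedding of a characteristic kernel detects every difference. We use both halves. A mean embedding lets one density certify an infinite structure, in which we store a key that fixes infinitely many parameters. We then arrange for the operation in question to cut the parameters off from the key. After that, every finite checklist misses a direction.

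Our contributions are as follows.

1. **Tensor Products.** There are two graphons, each finitely forcible among all kernels, whose tensor product is not finitely forcible even among graphons. This answers Question 5 under either definition (Section 5).
2. **Graphons versus Kernels.** There is a graphon that is finitely forcible among graphons but not among kernels. This answers Question 4 (Section 6).
3. **Operator Squares.** Finite forcibility of $W\circ W$ neither implies nor follows from that of $W$ (Section 7). We recall the first implication as a further question from the same list.

## 2 Background

### 2.1 Graphons and Forcibility

A *kernel* is a bounded symmetric measurable function $W$ on the square of a probability space. It is a *graphon* if it takes values in $[0,1]$. Our examples live on countable spaces or on the circle, so they can be realized on $[0,1]$. The density of a simple graph $F$ is
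$$t(F,W)=\int\prod_{ij\in E(F)}W(x_i,x_j)\prod_i dx_i .$$

Two kernels are *weakly isomorphic* if all their densities agree. This holds when one is the pull-back of the other along a measure-preserving map. We call $W$ *finitely forcible among graphons* if there is a finite list of graphs such that every graphon with the same densities on the list is weakly isomorphic to $W$. Finite forcibility *among kernels* is defined in the same way.

We write $Wf(x)=\int W(x,y)f(y)\,dy$ and $(W\circ W)(x,y)=\int W(x,u)W(u,y)\,du$. The tensor product is $(U\otimes W)((x,x'),(y,y'))=U(x,y)W(x',y')$. It satisfies
$$t(F,U\otimes W)=t(F,U)\,t(F,W).\tag{1}$$

### 2.2 Densities as Criteria

A *decorated kernel* $\mathbf U=(U;f_1,\dots,f_r)$ is a kernel on a space $\Omega$ together with bounded functions $f_i$ on $\Omega$, its *features*. A *decorated density* is a density with a monomial in the features inserted at each vertex. A *criterion* requires a linear combination of decorated densities to take the value it has in a given target. A checklist of criteria *certifies* the target if every decorated kernel satisfying it is a pull-back of the target.

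Integrating over all vertices but one gives a function on $\Omega$. Linear combinations of these functions are *statistics*. They include the features and are closed under products and under $f\mapsto Uf$. An *edge expression* has the form $A(x,y)U(x,y)+A'(x,y)$, where $A$ and $A'$ are polynomials in statistics of $x$ and of $y$.

Placing statistics on the vertices of a simple graph and edge expressions on its edges creates no multiple edges. Hence each of the following identities, understood almost everywhere, is a single criterion:

- $g=0$ for a statistic $g$, through $\int g^2=0$;
- $E=0$ for an edge expression $E$, through $\int E(x,y)E(x',y)E(x',y')E(x,y')=0$. The integral is the sum of the fourth powers of the singular values of $E$.

If the indicator of a part of $\Omega$ is a statistic and its measure is prescribed, criteria can be imposed on that part alone. Integrals over a part always use its normalized measure.

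Features can be traded for extra vertices. Put $p=1/(r+2)$, $\kappa=1/(10(r+1))$ and $f_0=-U1-\sum_{i\ge1}f_i$. Give $\Omega$ mass $p$, and add points $M_0,\dots,M_r$ of mass $p$ each. Define $\Gamma(\mathbf U)=\frac12+V$, where $V=U$ on $\Omega^2$ and
$$V(x,M_i)=f_i(x),\qquad V(M_i,M_i)=(i+1)\kappa-\int_\Omega f_i,\qquad V(M_i,M_j)=0\quad(i\ne j).$$
Then $V1=0$ on $\Omega$ and $V1=p\kappa(i+1)$ at $M_i$. If
$$|U1|\le\tfrac14\qquad\text{and}\qquad\textstyle\sum_{i\ge1}|f_i|\le\tfrac1{10},\tag{2}$$
then $\Gamma(\mathbf U)$ takes values in $[0.05,0.95]$ outside $\Omega^2$.

**Lemma 2.1 (Removing features).** *Fix $r$.*

1. *Each density of $\Gamma(\mathbf U)$ is a fixed linear combination of decorated densities of $\mathbf U$.*
2. *Each decorated density of $\mathbf U$ is a fixed linear combination of densities of $\Gamma(\mathbf U)$. For the joint moments of the features, forests suffice.*
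3. *There is a finite list of graphs such that every kernel that agrees with $\Gamma(\mathbf U)$ on the list is a pull-back of $\Gamma(\mathbf U')$ for some $\mathbf U'$.*

The proof is in Appendix A.

### 2.3 Mean Embeddings

On any Euclidean space, let
$$C(u,v)=\frac1{1+|u-v|^2}=\int_0^\infty e^{-\lambda}e^{-\lambda|u-v|^2}\,d\lambda .$$
This function is positive definite, so $C(u,v)=\langle\phi(u),\phi(v)\rangle$ for a map $\phi$ into a Hilbert space. It is *characteristic*: the mean embedding $\int\phi\,d\mu$ determines the probability measure $\mu$. Indeed, every Gaussian kernel is characteristic (Sriperumbudur et al., 2010), and the squared distance between two embeddings for $C$ is a positive mixture of those for Gaussians. We use $C$ because it is also a rational function.

### 2.4 Related Work

Step graphons are finitely forcible among graphons (Lovász and Sós, 2008) and among kernels (Grzesik et al., 2024). Cooper et al. (2018) embed every graphon in a finitely forcible one, and Král' et al. (2020) make it fill almost all of the vertex set. Zhang (2026) answers Question 1 of Lovász and Szegedy with nonconstant real-analytic examples. Shu et al. (2026) relate infinitesimal forcibility to step kernels.

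Several of our tools have precedents. Recognizing parts by their degrees, as in Lemma 2.1, follows Glebov et al. (2019). Storing infinitely many bits in one density is due to Cooper et al. (2018). Perturbation arguments against finite lists appear in Lovász and Szegedy (2011, Section 7), and Grzesik et al. (2020) use a maximal-rank argument close to our Theorem 3.1. That different graphs can share a bipartite double cover is classical (Lovász, 1971). Our addition is a forced structure whose forcing information is erased, or made unreachable, by a prescribed operation.

## 3 A Pokémon Theorem for Analytic Criteria

For linear criteria, an unnoticed direction comes from counting equations and unknowns. Densities are nonlinear, and a single sum of squares can isolate a point. *Does the count still work at a typical point?* It does, even when the point is drawn from a product of Cantor sets.

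Let $\Theta=[-2,2]^{\{0,1,2,\dots\}}$ with the product topology. Call a function on $\Theta$ *analytic* if it is continuous and, whenever all but finitely many coordinates are fixed, real-analytic in the remaining ones on the open cube.

**Theorem 3.1 (A missed direction).** *Let $T_1,T_2,\dots$ be analytic, and let $\theta$ have independent nonatomic coordinates in $[-1,1]$. Almost surely, for every $d$ there is an arc through $\theta$ that moves only $d+1$ coordinates and on which $T_1,\dots,T_d$ are constant.*

*Proof.* The zero set of a nonzero real-analytic function on an open cube is null for every product of nonatomic measures. This follows by induction on the dimension and Fubini's theorem, because in one variable the zero set is countable.

Fix $d$ and condition on all coordinates after the first $d+1$. Let $q\le d$ be the largest rank of the Jacobian of $(T_1,\dots,T_d)$ on $(-2,2)^{d+1}$. If $q=0$, the map is constant. Otherwise some $q\times q$ minor is a nonzero analytic function, so almost surely the rank at $\theta$ is $q$. This event is measurable, since the largest rank is attained at a rational point.

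The rank is then $q$ throughout a neighborhood of $\theta$. By the constant rank theorem, the level set through $\theta$ is locally a manifold of dimension $d+1-q\ge1$. Intersect these events over all $d$. ∎

**Implications.** A generic $\theta$ can be forced only with information beyond the $T_i$. The next section supplies that information in a form that is easy to lose.

## 4 A Key Stored in Triangles

### 4.1 The Skeleton

For an integer $k\ge1$, let $\nu(k)$ be the exponent of $2$ in $k$, and set
$$s_k=(a_k,b_k,m_k)=\bigl(2^{-k},\ 2^{-\nu(k)},\ 3^{-\lfloor\log_2k\rfloor-1}\bigr).$$
The coordinate $a_k$ identifies $k$, and $b_k$ sorts the integers into infinitely many infinite classes. The $m_k$ serve as masses, with $\sum m_k=1$ and $\sum m_k^3=1/25$.

We have $s_{2k}=R_0(s_k)$ and $s_{2k+1}=R_1(s_k)$ for the polynomial maps
$$R_0(a,b,m)=(a^2,\,b/2,\,m/3),\qquad R_1(a,b,m)=(a^2/2,\,1,\,m/3).$$
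Let
$$\Psi(s)=3\phi(s)-\phi(s_1)-\phi(R_0s)-\phi(R_1s),\qquad\Lambda(s,s')=\langle\Psi(s),\Psi(s')\rangle .$$
Then $|\Lambda|\le36$. Clearing the denominators of its sixteen terms gives $\Lambda=N/D$, where $N$ and $D$ are polynomials, symmetric in $s$ and $s'$, with $D\ge1$.

The *skeleton* is the space of positive integers with masses $m_k$, features $s=(a,b,m)$ and kernel $\Lambda$. Write $\pi=\sum_km_k\delta_{s_k}$ for the law of its features.

**Lemma 4.1 (One number certifies the law).** *A probability measure $\mu$ on $\mathbb R^3$ has $\iint\Lambda\,d\mu\,d\mu=0$ if and only if $\mu=\pi$. Hence the criteria $DU=N$ and $\iint U=0$ certify the skeleton.*

*Proof.* The integral equals $\|\int\Psi\,d\mu\|^2$. Since $C$ is characteristic, it vanishes exactly when
$$3\mu=\delta_{s_1}+(R_0)_*\mu+(R_1)_*\mu .$$
The measure $\pi$ solves this equation. The difference $\xi$ of two solutions satisfies $3\|\xi\|\le2\|\xi\|$ in total variation, so it is zero. ∎

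### 4.2 The Key

Let $\varepsilon=(\varepsilon_k)_{k\ge1}$ be a sequence of signs and let $\theta\in\Theta$. Put
$$\gamma_n=\sum_{\nu(k)=n}m_k^3,\qquad h_\theta(b)=\sum_{n\ge0}\gamma_n\theta_n\,C(b,2^{-n}).$$
Then $|h_\theta|\le2/25$, and $h_\theta$ depends linearly and continuously on $\theta$ in the uniform norm.

The decorated kernel $\mathbf H(\varepsilon,\theta)$ has two parts $X$ and $Y$ of equal mass. The part $Y$ is a skeleton. The part $X$ is a skeleton in which each point $k$ is split into two equal halves $(k,\sigma)$, $\sigma=\pm1$. On $X^2$, let
$$B_\varepsilon\bigl((k,\sigma),(k',\sigma')\bigr)=\varepsilon_k\,\sigma\sigma'\,\mathbf 1[k=k'].$$
The kernel of $\mathbf H(\varepsilon,\theta)$ is
$$\Lambda+B_\varepsilon/D\ \text{ on }X^2,\qquad\Lambda\ \text{ on }Y^2,\qquad C(b(x),b(y))\ \text{ on }X\times Y .$$
Its features are $(\mathbf 1_X,a,b,m,h)$, where $h=0$ on $X$ and $h=h_\theta(b)$ on $Y$.

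The signs are the key. They select the parameter
$$\theta_n(\varepsilon)=\gamma_n^{-1}\sum_{\nu(k)=n}\varepsilon_km_k^3\in[-1,1].$$

**Proposition 4.2 (The key fixes the parameter).** *For every $\varepsilon$, a finite checklist certifies $\mathbf H(\varepsilon,\theta(\varepsilon))$.*

*Proof sketch.* Lemma 4.1 certifies both skeletons, and row sums and even cycles fix $B_\varepsilon$ up to its signs. The triangle density of $B_\varepsilon$ rooted at $(k,\sigma)$ is $\varepsilon_km_k^2$. One weighted integral of this statistic determines every sign, and its image under the block between $X$ and $Y$ is $h$ (Appendix B). ∎

**Lemma 4.3 (A random key gives a generic parameter).**

1. *For independent uniform signs, the coordinates of $\theta(\varepsilon)$ are independent and nonatomic.*
2. *If $\theta\ne\theta'$ differ in finitely many coordinates, then $h_\theta(b_k)\ne h_{\theta'}(b_k)$ for some $k$.*

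*Proof.* (1) Different coordinates use disjoint sets of signs. Within a class, choose infinitely many indices with distinct masses, and condition on the other signs. Successive chosen weights $m_k^3$ shrink by a factor of at least $27$, so different choices of their signs give different sums.

(2) The function $h_\theta-h_{\theta'}$ is rational. It is nonzero because its terms have distinct poles $2^{-n}\pm i$. It therefore cannot vanish at all of the infinitely many values $b_k$. ∎

From now on $\eta=1/500$, and $\eta\mathbf H$ denotes $\mathbf H$ with its kernel and features multiplied by $\eta$. Scaling does not affect the existence of a certifying checklist.

## 5 Tensor Products

*Can a tensor product erase the key?* Let $K$ be the graphon of the balanced complete bipartite graph. Being a step graphon, it is finitely forcible among kernels (Grzesik et al., 2024). The product $W\otimes K$ is the bipartite double cover of $W$.

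**Theorem 5.1 (Tensor products lose forcibility).** *There is a graphon $W$ that is finitely forcible among kernels, such that $W\otimes K$ is not finitely forcible even among graphons.*

*Proof sketch.* Take $W=\Gamma(\eta\mathbf H(\varepsilon,\theta(\varepsilon)))$ with random signs. By (1), only bipartite graphs have positive density in $W\otimes K$. These see $\theta$ but cannot see the signs. Theorem 3.1 then moves $\theta$ without changing any given finite list of densities (Appendix C.1). ∎

**Corollary 5.2 (Tensor squares).** *There is a graphon $U$ that is finitely forcible among kernels, such that $U\otimes U$ is not finitely forcible among graphons.*

**Implications.** The factors satisfy the stronger definition and the product fails the weaker one. The answer to Question 5 is therefore negative whichever definition is intended, even when one factor has only two steps or when the factors are equal.

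## 6 Graphons versus Kernels

A block of finite rank passes only finitely many moments to each density. The inequality $W\le1$ on the same block can impose infinitely many conditions. *Can the key act through this inequality alone?*

**Theorem 6.1 (The two definitions differ).** *There is a graphon $W$ with the following properties.*

1. *$W$ is finitely forcible among graphons.*
2. *For every finite list of graphs and every $\delta>0$, some nonnegative kernel $W'$ with $\|W'-W\|_\infty<\delta$ agrees with $W$ on the list but is not weakly isomorphic to $W$.*

*Consequently, $W$ is not finitely forcible among kernels, and $cW$ is not finitely forcible among graphons for any $c\in(0,1)$.*

*Proof sketch.* Add a third skeleton $Z$ with its own feature $h$. Join it to $Y$ by a block of finite rank whose values are at most $1$ only if $h$ on $Z$ dominates $h$ on $Y$. Among graphons, one integral turns this domination into equality. Among kernels the inequality is unavailable, and Theorem 3.1 applies to $Z$ alone (Appendix C.2). ∎

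**Implications.** The graphon $W$ is the unique solution of an extremal problem, while $0.99\,W$, which describes deleting one edge in a hundred at random, is the unique solution of none. Affine changes of the values give more. For any two nondegenerate closed bounded intervals $I\subsetneq I'$, forcibility among $I$-valued kernels differs from forcibility among $I'$-valued kernels.

## 7 Operator Squares

Lovász and Szegedy (2011, Lemma 3.14) show that forcibility among kernels passes from an operator polynomial of $W$ back to $W$ when there are finitely many preimages up to weak isomorphism. A square can have a continuum of preimages.

**Theorem 7.1 (Neither direction holds).**

1. *There is a real-analytic graphon $W$ that is not finitely forcible among graphons, although $W\circ W$ is finitely forcible among kernels.*
2. *There is a graphon $W$ that is finitely forcible among kernels, although $W\circ W$ is not finitely forcible among graphons.*

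*Proof sketch.* For (1), a mean embedding certifies a finite-rank perturbation of the Poisson kernel. Its square roots have one free angle for each double eigenvalue, and Theorem 3.1 applies to these angles. For (2), squaring erases the signs in the graphon of Theorem 5.1 (Appendix C.3). ∎

## 8 Discussion

**Scope and open problems.** Almost every choice of signs or angles gives a counterexample, but we do not exhibit a particular choice. The graphon of Theorem 6.1 attains the value $1$, so the theorem does not address graphons bounded away from $0$ and $1$. Theorem 5.1 uses a factor that vanishes on a set of positive measure. We do not decide the tensor question for factors that are both bounded away from zero and forcible among kernels.

**Forcibility as access to a key.** In Theorems 5.1 and 6.1, the parameter $\theta$ remains visible: each change we make to it alters some density. What is lost is the ability to compare all its coordinates with the key at once. That comparison used triangles in one case and an inequality in the other. An operation that removes the comparison can destroy forcibility while leaving every parameter in place.

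## A Proof of Lemma 2.1

(1) Split the integral according to which vertices lie in $\Omega$ and which lie at each $M_i$, and expand $\frac12+V$. Each factor is a constant, an edge of $U$, a statistic, or the integral of a statistic. Products of decorated densities are decorated densities of disjoint unions.

(2) The degree $V1$ takes the values $jp\kappa$, $0\le j\le r+1$, one on each part. By Lagrange interpolation, the indicators $\chi_\Omega,\chi_0,\dots,\chi_r$ of the parts are fixed polynomials in $V1$. On $\Omega$ we have $f_i=p^{-1}V\chi_i$ and $U=V$. Substitute these into a decorated density, with a factor $p^{-1}\chi_\Omega$ at each vertex. The substitution only attaches trees, and expanding $V=\Gamma(\mathbf U)-\frac12$ only deletes edges. A one-vertex graph therefore produces only forests.

(3) For a competitor $\frac12+V'$, impose $\prod_j(V'1-jp\kappa)=0$. The same interpolation polynomials then give the indicators of a partition $\Omega',M_0',\dots,M_r'$. Require each part to have measure $p$. Let $U'$ be the restriction of $V'$ to $\Omega'$, and put $f_i'=p^{-1}V'\chi_i$ there.

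Impose $V'(x,y)=f_i'(x)$ on $\Omega'\times M_i'$. On each $M_i'\times M_j'$, require $V'$ to equal the target's constant. The degree on $\Omega'$ now gives $f_0'=-U'1-\sum_{i\ge1}f_i'$. The degree on $M_i'$ shows that its diagonal constant is $(i+1)\kappa-\int_{\Omega'}f_i'$. Collapsing each $M_i'$ to a point exhibits the competitor as a pull-back of $\Gamma(U';f_1',\dots,f_r')$. ∎

## B Proof of Proposition 4.2

Let $U$ be the kernel of a competitor, and use the target's names for its features. Every criterion below holds in the target.

*The parts.* Require the first feature to equal its square and to have mean $1/2$. This defines $X$ and $Y$. By Lemma 4.1, two criteria certify the kernel and the features $s$ on $Y$.

*The law of $s$ on $X$.* On $X^2$, consider the symmetric edge expression $B=DU-N$, so that $U=\Lambda+B/D$. Impose
$$|s(x)-s(y)|^2B(x,y)=0,\qquad\int_XB(x,y)\,dy=0,\qquad\iint_{X^2}U=0 .$$
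By the first criterion, $D(s(x),s(y))=D(s(x),s(x))$ wherever $B\ne0$. The second then gives $\iint B/D=0$, and the third gives $\iint\Lambda=0$. By Lemma 4.1, $s$ has law $\pi$ on $X$. Thus $X$ splits into cells $X_k=\{s=s_k\}$ of measure $m_k$, and $B$ vanishes between different cells.

*The block on each cell.* For $j\ge3$, let $c_j(x)$ be the density in $B$ of the $j$-cycle rooted at $x\in X$. This is a statistic. Impose
$$\int_X\bigl(c_8-2m^2c_6+m^4c_4\bigr)=0,\qquad c_4=m^3\ \text{ on }X .$$
The integral equals $\sum_k\sum_\lambda\lambda^4(\lambda^2-m_k^2)^2$, where $\lambda$ runs over the eigenvalues of the block of $B$ on $X_k$. Every nonzero eigenvalue of that block is therefore $\pm m_k$, and the block has finite rank.

Let $e_1,\dots,e_q\in L^2(X)$ be orthonormal eigenfunctions for these eigenvalues. On $X_k$, the second criterion reads $m_k^4\sum_ie_i^2=m_k^3$. Integrating over the cell gives $q=1$, and then $e_1=\sigma/\sqrt{m_k}$ for a function $\sigma$ with values $\pm1$. Hence
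$$B(x,y)=\varepsilon_k'\,\sigma(x)\sigma(y)\quad\text{on }X_k^2$$
for some sign $\varepsilon_k'$. Since the row sums of $B$ vanish, $\sigma$ splits $X_k$ into equal halves.

*The signs.* On $X_k$ we have $c_3=\varepsilon_k'm_k^2$. Prescribing $\int_Xa\,c_3$ gives
$$\sum_k\varepsilon_k'\,2^{-k}m_k^3=\sum_k\varepsilon_k\,2^{-k}m_k^3 .$$
The masses are nonincreasing and tend to zero, so each weight $2^{-k}m_k^3$ strictly exceeds the sum of all later weights. Hence $\varepsilon'=\varepsilon$.

*The remaining block and feature.* Impose $\bigl(1+(b(x)-b(y))^2\bigr)U(x,y)=1$ on $X\times Y$. Require $h=0$ on $X$ and
$$h(y)=\int_XU(y,x)\,c_3(x)\,dx\quad\text{on }Y .$$
The right side is $\sum_k\varepsilon_km_k^3\,C(b(y),b_k)=h_{\theta(\varepsilon)}(b(y))$.

Finally, send $x\in X_k$ to $(k,\sigma(x))$, and send $y\in Y$ with $s(y)=s_k$ to $k$. This map preserves measure, and the competitor is the pull-back of $\mathbf H(\varepsilon,\theta(\varepsilon))$ along it. ∎

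## C Proofs for Sections 5–7

### C.1 Proofs of Theorem 5.1 and Corollary 5.2

Let $W_{\varepsilon,\theta}=\Gamma(\eta\mathbf H(\varepsilon,\theta))$. The kernel of $\mathbf H$ is bounded by $37$ and its five features by $1$. Thus (2) holds for $\eta\mathbf H$, and $W_{\varepsilon,\theta}$ is a graphon for all $\varepsilon$ and all $\theta\in\Theta$.

*Forcibility.* Let $W=W_{\varepsilon,\theta(\varepsilon)}$. By Lemma 2.1(3), finitely many densities make any competing kernel a pull-back of some $\Gamma(\mathbf U')$. By Lemma 2.1(2) and Proposition 4.2, finitely many more make $\mathbf U'$ a pull-back of $\eta\mathbf H(\varepsilon,\theta(\varepsilon))$. By Lemma 2.1(1), all densities then agree.

*Bipartite graphs do not see the signs.* Let $\iota$ send $(k,\sigma)\in X$ to $(k,\varepsilon_k\sigma)$ and fix all other points. It preserves measure. Since $B_\varepsilon/D$ has zero row sums, it is the only term of $W_{\varepsilon,\theta}$ that depends on $\varepsilon$ or on the coordinates $\sigma$. Therefore
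$$W_{\varepsilon,\theta}(x,\iota y)=W_{+,\theta}(x,y)\quad\text{for all }x,y,$$
where $+$ is the sequence of positive signs. For bipartite $F$, applying $\iota$ to the variables of one color class gives $t(F,W_{\varepsilon,\theta})=t(F,W_{+,\theta})$. For every other $F$, we have $t(F,K)=0$. By (1),
$$T_F(\theta):=t(F,W_{\varepsilon,\theta}\otimes K)$$
does not depend on $\varepsilon$.

*No finite list forces the product.* Each $T_F$ is continuous and is a polynomial in any finitely many coordinates. By Theorem 3.1 and Lemma 4.3(1), we can fix $\varepsilon$ so that the theorem's conclusion holds for the countable family $(T_F)$ at $\theta=\theta(\varepsilon)$.

Given a finite list of graphs, we obtain $\theta'\ne\theta$, differing in finitely many coordinates, such that the graphon $W_{\varepsilon,\theta'}\otimes K$ agrees with $W\otimes K$ on the list. By Lemma 4.3(2), the laws of $(b,h)$ on $Y$ differ. These laws have bounded support, so some joint moment differs. By Lemma 2.1(2), some forest $F$ has $t(F,W_{\varepsilon,\theta'})\ne t(F,W)$. Since $t(F,K)>0$, the two products are not weakly isomorphic. This proves Theorem 5.1.

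*Tensor squares.* Let $U$ be the disjoint union of $W$, with mass $2/3$, and $K$, with mass $1/3$. Its degree takes finitely many values, at least $1/3$ on the first part and exactly $1/6$ on the second. As in Appendix A, finitely many criteria identify the two parts and fix their measures. Requiring zero between them, and imposing the forcing lists of $W$ and $K$ within them, forces $U$ among kernels.

The graphon $U\otimes U$ is a disjoint union with $W\otimes K$ as one summand. In a disjoint union of graphons $W_i$ with masses $\alpha_i$, a connected graph $F$ has density $\sum_i\alpha_i^{|V(F)|}t(F,W_i)$. Given a finite list, replace that summand by a graphon that agrees with it on the components of the listed graphs but is not weakly isomorphic to it. All listed densities are preserved, and some connected density changes. ∎

### C.2 Proof of Theorem 6.1

*Construction.* The decorated kernel $\mathbf J(\varepsilon,\theta)$ has three parts $X,Y,Z$ of equal mass. On $X\cup Y$ it is $\eta\mathbf H(\varepsilon,\theta(\varepsilon))$. The part $Z$ is a skeleton with kernel $\eta\Lambda$ and with $h=h_\theta(b)$. The features are $\eta(\mathbf 1_X,\mathbf 1_Z,a,b,m,h)$. The kernel vanishes on $Z\times X$. On $Z\times Y$ it equals $\frac12-\eta\Delta$, where
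$$\Delta(z,y)=\bigl(a(z)-a(y)\bigr)^2+a(y)^2\bigl(h(z)-h(y)\bigr).$$
Note that $\theta$ is free on $Z$, whereas $Y$ always carries $\theta(\varepsilon)$.

We have $|\Delta|\le1$ and $|h(z)-h(y)|\le4/25<1/4$. If $z$ and $y$ have different indices, then $|a(z)-a(y)|\ge a(y)/2$, so $\Delta\ge0$. If both have index $k$, then
$$\Delta(z,y)=a_k^2\bigl(h(z)-h(y)\bigr).\tag{3}$$
The degree of the kernel is at most $\frac13(\frac12+\eta)+\frac23\cdot37\eta<\frac14$ in absolute value, so (2) holds. Thus $\Gamma(\mathbf J(\varepsilon,\theta))$ is always nonnegative. When $\theta=\theta(\varepsilon)$, the expression (3) vanishes, and
$$W=\Gamma\bigl(\mathbf J(\varepsilon,\theta(\varepsilon))\bigr)$$
is a graphon.

*Forcibility among graphons.* By Lemma 2.1(3), finitely many densities make a competing graphon a pull-back of some $\Gamma(\mathbf U')$, necessarily with $U'\le\frac12$. By Lemma 2.1(2), we may impose any finite checklist on $\mathbf U'$.

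Use the indicator features to fix the three parts and their measures. Certify $X\cup Y$ by Proposition 4.2, and certify the kernel and the features $s$ on $Z$ by Lemma 4.1. Impose the defining formulas on $Z\times X$ and $Z\times Y$. Only the feature $h$ on $Z$ remains undetermined.

The cells of index $k$ in $Z$ and $Y$ have positive measure. On their product, $U'\le\frac12$ and (3) give $h(z)\ge h_{\theta(\varepsilon)}(b_k)$. Hence $h\ge h_{\theta(\varepsilon)}(b)$ almost everywhere on $Z$. Prescribing $\int_Zh$ forces equality. So $\mathbf U'$ is a pull-back of the target, which proves (1) for every $\varepsilon$.

*Failure among kernels.* Let $T_1(\theta),T_2(\theta),\dots$ enumerate the decorated densities of the part $Z$ alone. They are analytic and do not involve $\varepsilon$. By Theorem 3.1 and Lemma 4.3(1), fix $\varepsilon$ so that the theorem's conclusion holds for them at $\theta(\varepsilon)$.

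Between $Z$ and $X\cup Y$, the kernel is a polynomial in the features of the two endpoints. Split a decorated density of $\mathbf J(\varepsilon,\theta)$ according to which vertices lie in $Z$, and expand these polynomials. Each term is a constant times a decorated density of $Z$ times a decorated density of $X\cup Y$. By Lemma 2.1(1), each density of $\Gamma(\mathbf J(\varepsilon,\theta))$ is therefore a finite linear combination of the $T_i(\theta)$, with coefficients independent of $\theta$.

A finite list of graphs involves only finitely many $T_i$. Theorem 3.1 gives $\theta'\ne\theta(\varepsilon)$ that preserves them, differs in finitely many coordinates, and is as close to $\theta(\varepsilon)$ as we wish. Then $W'=\Gamma(\mathbf J(\varepsilon,\theta'))$ agrees with $W$ on the list and can be taken within $\delta$ of it uniformly. By Lemmas 4.3(2) and 2.1(2), it is not weakly isomorphic to $W$. This proves (2).

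*Scaling.* Given $c\in(0,1)$, take $\delta<1/c-1$, so that $cW'$ is a graphon. Since $t(F,cW)=c^{|E(F)|}t(F,W)$, it agrees with $cW$ on the list without being weakly isomorphic to it. ∎

### C.3 Proof of Theorem 7.1

**Part (1).** Work on the circle $\mathbb R/2\pi\mathbb Z$ with uniform measure. Put $\rho=1/20$ and
$$W_\theta(x,y)=\frac12+\rho\Bigl[\cos x+\cos y+4\cos(x-y)+2\sin(x+y)+\sum_{n\ge2}2^{1-n}\cos\bigl(n(x+y)+\theta_{n-2}\bigr)\Bigr].$$
The bracket is at most $9$ in absolute value and its Fourier coefficients decay geometrically. So $W_\theta$ is a real-analytic graphon.

*The square does not depend on $\theta$.* The operator $W_\theta$ preserves the span of $1,\sqrt2\cos,\sqrt2\sin$, where its matrix is
$$P=\begin{pmatrix}1/2&\rho/\sqrt2&0\\ \rho/\sqrt2&2\rho&\rho\\ 0&\rho&2\rho\end{pmatrix}.$$
On the plane of frequency $n\ge2$, it acts as $\rho2^{-n}$ times a reflection. Hence $A=W_\theta\circ W_\theta$ is independent of $\theta$, and
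$$A(x,y)=Q(x,y)+\rho^2\sum_{n\in\mathbb Z}4^{-|n|}e^{in(x-y)}=Q(x,y)+\frac{15\rho^2}{17-8\cos(x-y)},$$
where $Q$ is a polynomial in the sines and cosines of $x$ and $y$.

*The square is forcible.* The matrix $P$ is symmetric and tridiagonal with nonzero off-diagonal entries. Its eigenvalues are therefore simple, and each eigenvector has a nonzero first coordinate. Strict diagonal dominance makes the eigenvalues positive, so their squares are distinct. Thus $1$ is a cyclic vector for $P^2$, and there are polynomials $p_1,p_2$ with $p_1(A)1=\cos$ and $p_2(A)1=\sin$.

For a competing kernel $A'$, require the squares of the statistics $p_1(A')1$ and $p_2(A')1$ to sum to $1$. They are then $\cos\omega$ and $\sin\omega$ for a measurable angle $\omega$. Write $Q^\omega(x,y)=Q(\omega(x),\omega(y))$, and impose
$$(A'-Q^\omega)\bigl(17-8\cos(\omega(x)-\omega(y))\bigr)=15\rho^2,\qquad\iint(A'-Q^\omega)=\rho^2 .$$
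The first criterion gives $A'(x,y)=A(\omega(x),\omega(y))$. If $\mu$ is the law of $\omega$, the second becomes $\sum_n4^{-|n|}|\hat\mu(n)|^2=1$. The term $n=0$ already equals $1$, so $\mu$ is uniform. Hence $A'$ is a pull-back of $A$.

*A generic root is not forcible.* Cosine and sine are given by the same statistics in every $W_\theta$. For $n\ge2$, the real and imaginary parts of
$$\iint W_\theta(x,y)\,e^{-in(x+y)}=\rho\,2^{-n}e^{i\theta_{n-2}}$$
are therefore fixed linear combinations of densities. So distinct points of $\Theta$ give graphons that are not weakly isomorphic. The densities are analytic in $\theta$. Applying Theorem 3.1 with independent coordinates uniform on $[-1,1]$ shows that almost surely no finite list forces $W_\theta$ among graphons.

**Part (2).** Use the graphons of Appendix C.1, and write $W_{\varepsilon,\theta}=G_\theta+\eta B_\varepsilon/D$, with the last term extended by zero outside $X^2$. The kernel $G_\theta$ depends neither on $\varepsilon$ nor on the coordinates $\sigma$, so its operator products with $B_\varepsilon/D$ vanish. Since $\varepsilon_k^2=1$, the graphon
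$$A_\theta=W_{\varepsilon,\theta}\circ W_{\varepsilon,\theta}$$
does not depend on $\varepsilon$. Its densities are analytic in $\theta$. Fix $\varepsilon$ so that the conclusion of Theorem 3.1 holds for them at $\theta(\varepsilon)$. The graphon $W_{\varepsilon,\theta(\varepsilon)}$ is finitely forcible among kernels by Appendix C.1.

By the definition of $\Gamma$, the degree of $A_\theta$ on $\Omega=X\cup Y$ is a constant independent of $\theta$ plus $p^2\kappa\bigl(-U1+\sum_{i\ge1}if_i\bigr)$. Here only $f_5=\eta h$ depends on $\theta$.

Given a finite list, follow the arc from Theorem 3.1. By Lemma 4.3(2), the degree at some point of $Y$, which has positive mass, ranges over an interval. The degree of $A_{\theta(\varepsilon)}$ takes only countably many values. Some $\theta'$ on the arc therefore gives a different degree distribution, and hence a different density of some star. So $A_{\theta'}$ agrees with $A_{\theta(\varepsilon)}$ on the list but is not weakly isomorphic to it. ∎
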